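# The Volume of Itakura–Saito Balls and Gamma Integrals over Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Itakura distance compares a prediction filter with an autoregressive model, and its second-order expansion defines a volume on the models of order $p$. We compute the volume of the set of models within a given distance of a fixed minimum-phase filter. For real single-channel models, this volume is independent of the filter at every radius. When $p$ is even it is exactly the volume of a Euclidean ball, although the metric has nonconstant curvature already for $p=2$. It follows that the high-resolution rate–distortion formula for this distance is a lower bound at every distortion level, for all sources with finite entropy relative to the volume. With two or more channels and $p\ge1$, no nonzero measure gives the Itakura–Saito balls finite masses that are independent of the center. For that case we evaluate a gamma integral over real block Toeplitz matrices in terms of a generalized Jury determinant, and find all exponents for which the resulting function is the Laplace transform of a positive measure.**

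## I. Introduction

Linear predictive coders describe a short-time spectrum by an all-pole model, and select a codeword by minimizing the Itakura–Saito distance or its gain-optimized version [1]–[3]. Chao and Vandenberghe [4] use the same distance to obtain an inexpensive projection on the nonnegative trigonometric polynomials. We adopt their notation. Let $K$ be the cone of vectors $x\in\mathbf R^{p+1}$ for which
$$F_x(z)=x_0+\sum_{k=1}^p x_k(z^k+z^{-k})$$
is nonnegative on the unit circle. For the inner product $\langle x,y\rangle=x_0y_0+2\sum_{k\ge1}x_ky_k$, the dual cone $K^*$ consists of the first columns $y$ of positive semidefinite Toeplitz matrices $\mathcal T(y)$. Write $\oint$ for the average over the unit circle, and let $\mathbf e=(1,0,\ldots,0)$. The functions
$$\phi(x)=-\oint\log F_x,\qquad \psi(y)=\log\big(\mathbf e^T\mathcal T(y)^{-1}\mathbf e\big)\tag{1}$$
are conjugate up to a sign and a constant [4, §III]. If the second argument $v$ of the Itakura–Saito distance is represented by $y=-\nabla\phi(v)$, the distance becomes
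$$d(x,y)=\phi(x)+\psi(y)+\langle x,y\rangle-1.\tag{2}$$

We ask how large the ball $\{y\mid d(x,y)\le D\}$ is. In coding terms, this ball contains the input autocorrelations that the codeword $x$ represents with distortion at most $D$.

It is convenient to remove the gain first. Let $S_p$ be the set of real polynomials $A(z)=1+a_1z+\cdots+a_pz^p$ with no zeros in $|z|\le1$. The *Itakura distance* between a filter $B$ with $B(0)=1$ and the model $A\in S_p$ is
$$\delta(B,A)=\log\oint|B/A|^2.\tag{3}$$
Near $B=A$ it is approximated by the quadratic form with matrix $G(A)$, the $p\times p$ covariance matrix of the spectrum $|A|^{-2}$. The associated volume is
$$d\mathrm{vol}_p(A)=(\det G(A))^{1/2}\,da_1\cdots da_p.\tag{4}$$
Small balls are nearly ellipsoids, so for $B\in S_p$ and $D\to0$ the volume of $\{A\mid\delta(B,A)\le D\}$ is asymptotic to
$$\frac{(\pi D)^{p/2}}{\Gamma(p/2+1)},\tag{5}$$
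the volume of a Euclidean ball of radius $\sqrt D$. This approximation underlies the high-rate analysis of Gardner and Rao [5] and the asymptotic rate–distortion formula of Linder and Zamir [6]. For larger $D$ one would expect the volume to depend on the center, because the curvature of the metric varies from point to point.

Our first result is that the volume never depends on the center, and that *for even $p$ the expression (5) is exact for all $D$*. For odd $p$ there is an equally explicit formula, bounded above by (5). An equivalent statement is that the conjugacy of $\phi$ and $\psi$ survives when maximization is replaced by integration:
$$\int_{K^*}e^{-\langle x,y\rangle-\alpha\psi(y)}\,d\mu(y)=\Gamma(\alpha)\,c_p(\alpha)\,e^{\alpha\phi(x)},\qquad\alpha>0.\tag{6}$$
Here $\mu$ is a multiple of the volume defined by the Hessian of $\psi$, and $c_p(\alpha)=(\pi/\alpha)^{p/2}$ for even $p$.

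We then consider models with $m$ channels and $p\ge1$. For $m=1$ the multiples of $\mu$ are the only measures with finite, center-independent ball volumes, and for $m\ge2$ there is no nonzero measure of this kind. A version of (6) nevertheless holds for all $m$ and sufficiently large $\alpha$, with another measure and an additional determinant on the right-hand side. We determine exactly when this modified function is the Laplace transform of a positive measure.

Closed-form gamma integrals are classical for homogeneous cones, where they follow from a transitive group action and the admissible exponents were found by Gindikin [7], [8]. They are also known for cones defined by chordal graphs [9], and positive Laplace representations of powers of polynomials are studied in [10], [11]. The work closest to ours is by Killip and Nenciu [12], who showed that the spectral measures of several random matrix ensembles have independent reflection coefficients. High-temperature limits of such models are Dirichlet processes [13], and this connection offers another route to (6); see Section IV-B. Our proof is elementary. It uses a real form of the generalized Schur recursion of Dewilde and Dym [14], and the new step is to show that this recursion separates the volume as well as the distance. To our knowledge the ball volumes, the resulting coding bound, and the multichannel theorems have not appeared before.

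Section II collects background on linear prediction. The volume formula is proved in Section III and applied in Section IV. Section V treats multichannel models.

## II. Linear Prediction and Hyperbolic Rotations

A *polynomial of order $p$* is a real polynomial $A(z)=a_0+\cdots+a_pz^p$, where $a_p$ may be zero. Its reversal is $\hat A(z)=z^pA(1/z)$. We call $A$ *minimum-phase* if $a_0>0$ and $A$ has no zeros in $|z|\le1$, and in that case we define
$$\|Q\|_A^2=\oint|Q/A|^2.$$
The matrix $G(A)$ is the Gram matrix of $1,z,\ldots,z^{p-1}$ for this norm. For $p=0$ we take $\det G(A)=1$, and $S_0$ is a point of volume one.

### A. Autoregressive coordinates

If $A\in S_p$ and $B$ has order $p$ with $B(0)=1$, then $(B-A)/A$ has mean zero. Therefore
$$e^{\delta(B,A)}=1+(b-a)^TG(A)(b-a),\tag{7}$$
where $a=(a_1,\ldots,a_p)$ and $b=(b_1,\ldots,b_p)$. This justifies the definition (4).

We recall two parametrizations from [4, §§II–III]. By spectral factorization, every $x\in K\setminus\{0\}$ satisfies $F_x=e^{-\phi(x)}|B|^2$ on the circle, for a unique $B$ of order $p$ with $B(0)=1$ and no zeros in $|z|<1$. By the Yule–Walker equation, every $y\in\operatorname{int}K^*$ has the form $y_k=\sigma^2\oint z^k|A|^{-2}$ for a unique $A\in S_p$, with $\sigma^2=e^{-\psi(y)}$.

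We define $d\mu(y)=d\mathrm{vol}_p(A)\,d\sigma^2/\sigma^2$. The Hessian metric of $\psi$ is
$$\oint\big(d\log(\sigma^2|A|^{-2})\big)^2=(d\log\sigma^2)^2+2\,da^TG(A)\,da,$$
so $\mu$ is a constant multiple of its volume. For fixed $x$, we can replace $\sigma^2$ by the coordinate $u=\langle x,y\rangle$. This gives
$$u=e^{\delta(B,A)-\phi(x)-\psi(y)},\qquad d(x,y)=\delta(B,A)+u-\log u-1,\qquad d\mu=d\mathrm{vol}_p\,\frac{du}{u}.\tag{8}$$

### B. Hyperbolic rotations

On the polynomials of order $p$, define
$$R_tA=(\cosh t)A+(\sinh t)\hat A,\qquad t\in\mathbf R.\tag{9}$$
This is the exponential of $t$ times the reversal operator. Hence $R_t^{-1}=R_{-t}$ and $\det R_t=e^{\epsilon_pt}$, where $\epsilon_p=1$ for even $p$ and $\epsilon_p=0$ for odd $p$.

If $A$ is minimum-phase, then $f=\hat A/A$ has modulus one on the circle and at most one in the disk. It follows that $R_tA$ is minimum-phase. With $\rho=\tanh t$, every $Q$ of order $p$ satisfies
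$$\|Q\|_{R_tA}^2=\|Q\|_A^2-\frac{2\rho\,q_0q_p}{a_0(a_0+\rho a_p)}.\tag{10}$$
To verify this, expand the Poisson kernel on the circle:
$$\frac1{|R_tA|^2}=\frac1{|A|^2}\,\frac{1-\rho^2}{|1+\rho f|^2}=\frac1{|A|^2}\Big(1+2\operatorname{Re}\sum_{k\ge1}(-\rho f)^k\Big).$$
For $k\ge1$, the function $|Q/A|^2f^k=Q\hat QA^{-2}f^{k-1}$ extends analytically to the disk, so its mean is $q_0q_pa_0^{-2}(a_p/a_0)^{k-1}$. Summing the geometric series gives (10). The special case $q_p=0$ shows that
$$G(R_tA)=G(A).\tag{11}$$

## III. Volume of Itakura Balls

For $D\ge0$, define
$$V_0(D)=1,\qquad V_1(D)=2\arccos e^{-D/2},\qquad V_{p+2}(D)=\pi\int_0^DV_p(t)\,dt.\tag{12}$$
For even $p$, $V_p(D)$ equals (5). For odd $p$ it is at most (5), because $\cos r\le e^{-r^2/2}$ on $[0,\pi/2]$ gives $V_1(D)\le2\sqrt D$. The Laplace–Stieltjes transform of $V_p$ is
$$c_p(\alpha)=\begin{cases}(\pi/\alpha)^{p/2},&p\text{ even},\\[2pt](\pi/\alpha)^{(p-1)/2}\sqrt\pi\,\dfrac{\Gamma(\alpha+1/2)}{\Gamma(\alpha+1)},&p\text{ odd}.\end{cases}\tag{13}$$
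In particular, $c_p(\alpha)\le(\pi/\alpha)^{p/2}$ for all $p$.

**Theorem 1.** *Let $B$ be a real polynomial of order $p$ with $B(0)=1$ and no zeros in $|z|<1$. For all $D\ge0$ and $\alpha>0$,*
$$\mathrm{vol}_p\{A\in S_p\mid\delta(B,A)\le D\}=V_p(D),\qquad\int_{S_p}e^{-\alpha\delta(B,A)}\,d\mathrm{vol}_p(A)=c_p(\alpha).\tag{14}$$
*Moreover, (6) holds for all $x\in K\setminus\{0\}$, and $\mu\{y\mid d(x,y)\le D\}$ is finite and independent of $x$.*

We first construct coordinates adapted to a center with real zeros. Other centers are handled by analytic continuation.

### A. Order reduction

Fix $\lambda\in(-1,1)$, and let $A$ be minimum-phase of order $p\ge1$. Since $|a_p/a_0|<1$, the function $\hat A/A$ has modulus less than one inside the disk. We can therefore define $t$ by
$$\rho=\tanh t=\hat A(\lambda)/A(\lambda).$$
This is the unique $t$ for which the reversal of $R_{-t}A$ vanishes at $\lambda$. Consequently,
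$$A=R_tP,\qquad P=(1-\lambda z)C,\tag{15}$$
where $C$ is minimum-phase of order $p-1$. Conversely, every pair $(t,C)$ defines a minimum-phase $A$, so (15) is a smooth change of coordinates.

Next we rotate $C$. Define
$$A'=R_sC,\qquad\tanh s=-\lambda\rho,\qquad h=(\cosh^2t-\lambda^2\sinh^2t)^{1/2},$$
so that $\cosh s=(\cosh t)/h$ and $\sinh s=-(\lambda\sinh t)/h$. Then, for every $E$ of order $p-1$,
$$a_0=h\,a_0',\qquad\|(1-\lambda z)E\|_A=\|E\|_{A'}.\tag{16}$$
The first identity follows from $a_0=c_0\cosh t-\lambda c_{p-1}\sinh t$. For the second, apply (10) to $R_tP$ at order $p$ and to $R_sC$ at order $p-1$. Both squared norms are equal to
$$\|E\|_C^2+\frac{2\lambda\rho\,e_0e_{p-1}}{c_0(c_0-\lambda\rho c_{p-1})}.$$

Put $w=\sqrt{1-\lambda^2}\,\sinh t$, so that $h^2=1+w^2$. If $A\in S_p$, then $hA'\in S_{p-1}$. The construction commutes with positive scaling, so $A\mapsto(w,hA')$ is a diffeomorphism from $S_p$ onto $\mathbf R\times S_{p-1}$. By (16),
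$$\delta\big((1-\lambda z)E,\,A\big)=\log(1+w^2)+\delta(E,hA').$$
Repeating this step gives the following recursion.

**Algorithm III.1.** *Backward recursion relative to a center.*

**Input.** A model $A_p=A\in S_p$ and a center $B=\prod_{k=1}^p(1-\lambda_kz)$ with $\lambda_k\in(-1,1)$.

**Output.** Coordinates $w\in\mathbf R^p$ of $A$.

**Algorithm.** For $k=p,\ldots,1$, compute
$$\rho_k=\frac{\hat A_k(\lambda_k)}{A_k(\lambda_k)},\qquad w_k=\rho_k\sqrt{\frac{1-\lambda_k^2}{1-\rho_k^2}},$$
and the polynomials of order $k-1$
$$Q=\frac{A_k-\rho_k\hat A_k}{1-\lambda_kz},\qquad A_{k-1}=\frac{Q-\lambda_k\rho_k\hat Q}{1-\rho_k^2}.$$

The algorithm takes $O(p^2)$ operations, and for $B=1$ it is the Jury stability test [4, Algorithm II.2]. It maps $S_p$ diffeomorphically onto $\mathbf R^p$, and
$$\delta(B,A)=\sum_{k=1}^p\log(1+w_k^2).\tag{17}$$
This is a form of the prediction error formula for the generalized Schur recursion [14].

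### B. Volume element

We now follow the measure (4) through one reduction step. The following determinant is needed twice. If $Q$ has order $k$, then the coefficient vectors of
$$(1-\lambda z),\ (1-\lambda z)z,\ \ldots,\ (1-\lambda z)z^{k-1},\ Q$$
have determinant $\hat Q(\lambda)$. Indeed, both expressions are linear in $Q$, vanish on the first $k$ polynomials, and equal one at $Q=z^k$.

Write $dA$ and $dC$ for Lebesgue measure on all coefficients, including the constant term. The differential of (15) maps $(\dot C,\dot t)$ to $R_t\big((1-\lambda z)\dot C+\hat P\dot t\big)$. Hence
$$dA=e^{\epsilon_pt}P(\lambda)\,dt\,dC=e^{\epsilon_pt}(1-\lambda^2)C(\lambda)\,dt\,dC.\tag{18}$$

By (11), $G(A)=G(P)$. To compute its determinant, use the polynomials $(1-\lambda z)z^i$ for $0\le i\le p-2$, together with $\hat C$. Their coefficient vectors have determinant $C(\lambda)>0$. In the norm $\|\cdot\|_P$, the first $p-1$ of them have Gram matrix $G(C)$. The last has squared norm $\oint|1-\lambda z|^{-2}=(1-\lambda^2)^{-1}$. It is orthogonal to the others, since
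$$\oint\frac{\hat C}{P}\,\overline{\Big(\frac{z^i}{C}\Big)}=\oint\frac{z^{p-1-i}}{P}=0.$$
Therefore
$$C(\lambda)^2\det G(A)=\frac{\det G(C)}{1-\lambda^2}.\tag{19}$$

When (18) and (19) are combined, the factor $C(\lambda)$ cancels. We also have $G(C)=G(A')$ and, for fixed $t$, $dC=e^{-\epsilon_{p-1}s}dA'$. Thus
$$(\det G(A))^{1/2}dA=\sqrt{1-\lambda^2}\;e^{\epsilon_pt-\epsilon_{p-1}s}\,dt\,(\det G(A'))^{1/2}dA'.$$
By homogeneity, the left-hand side is $da_0\,d\mathrm{vol}_p(A/a_0)$, and the corresponding identity holds for $A'$. Since $a_0=ha_0'$, we obtain
$$d\mathrm{vol}_p=h^{-1}\sqrt{1-\lambda^2}\;e^{\epsilon_pt-\epsilon_{p-1}s}\,dt\;d\mathrm{vol}_{p-1}.$$
Finally, substitute
$$dw=\sqrt{1-\lambda^2}\cosh t\,dt,\qquad e^t=(1+\rho)\cosh t,\qquad e^{-s}=(1+\lambda\rho)\frac{\cosh t}{h}.$$
In the coordinates of Algorithm III.1, the result is
$$d\mathrm{vol}_p=\prod_{k\text{ odd}}\frac{(1+\lambda_k\rho_k)\,dw_k}{1+w_k^2}\ \prod_{k\text{ even}}\frac{(1+\rho_k)\,dw_k}{\sqrt{1+w_k^2}}.\tag{20}$$

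Here $\rho_k=w_k/\sqrt{1-\lambda_k^2+w_k^2}$ is an odd function of $w_k$, whereas (17) is even in each coordinate. The terms containing $\rho_k$ therefore drop out of the integral of $e^{-\alpha\delta}$, and no other term depends on the center. An odd index and an even index contribute, respectively,
$$\int_{\mathbf R}\frac{dw}{(1+w^2)^{\alpha+1}}=\frac{\sqrt\pi\,\Gamma(\alpha+1/2)}{\Gamma(\alpha+1)},\qquad\int_{\mathbf R}\frac{dw}{(1+w^2)^{\alpha+1/2}}=\frac{\sqrt\pi\,\Gamma(\alpha)}{\Gamma(\alpha+1/2)}.$$
The product of these two numbers is $\pi/\alpha$. This proves the second identity in (14) for every $B\in S_p$ whose zeros are real.

### C. General centers

For any $x\in K\setminus\{0\}$, integration over $u$ in (8) gives
$$\int_{K^*}e^{-\langle x,y\rangle-\alpha\psi(y)}d\mu(y)=\Gamma(\alpha)\,e^{\alpha\phi(x)}\int_{S_p}e^{-\alpha\delta(B,A)}d\mathrm{vol}_p(A).\tag{21}$$
So (6) is proved at the positive multiples of $\mathbf e$. It is also proved on a nonempty open set: the points of $\operatorname{int}K$ for which $F_x$, as a polynomial in $(z+z^{-1})/2$, has $p$ distinct real roots outside $[-1,1]$.

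Every $x\in\operatorname{int}K$ satisfies $x-\varepsilon\mathbf e\in K$ for some $\varepsilon>0$. The Laplace transform in (6) is therefore finite, and hence real-analytic, on $\operatorname{int}K$. The right-hand side is real-analytic as well, so (6) holds throughout this connected set. For a nonzero boundary point, apply (6) at $x+\varepsilon\mathbf e$ and use monotone convergence on both sides.

By (21), the second identity in (14) now holds for every admissible $B$. The first follows from uniqueness of the Laplace–Stieltjes transform in $\alpha$. Finally, (8) gives
$$\mu\{y\mid d(x,y)\le D\}=\int_{u-\log u-1\le D}V_p(D-u+\log u+1)\,\frac{du}{u}.$$
This completes the proof of Theorem 1.

### D. Example

For $p=2$, use the reflection coefficient parametrization [15], $a_2=\kappa$ and $a_1=(1+\kappa)\cos\theta$ with $|\kappa|<1$ and $0<\theta<\pi$. Then
$$da^TG(A)\,da=\frac{1+\kappa}{1-\kappa}\,d\theta^2+\frac{d\kappa^2}{1-\kappa^2}.$$
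The substitution $\kappa=-\cos r$ turns this into $dr^2+\tan^2(r/2)\,d\theta^2$, which has Gaussian curvature $-1/(1-\kappa)$. No transitive group of isometries can therefore account for Theorem 1.

The center $B=1+z^2$ provides a check on Section III-C, since its zeros are complex and lie on the circle. Using (7) and integrating over $\kappa$, we find
$$\int_{S_2}e^{-\delta}d\mathrm{vol}_2=\int_0^\pi\Big(\frac{-2\log|\cos\theta|}{\sin^2\theta}-1\Big)d\theta=\pi=c_2(1).$$

## IV. Applications

### A. Quantization of prediction filters

Let $p\ge1$ and $D>0$. By Theorem 1, a codebook in $S_p$ that represents every model in a measurable set $E$ with Itakura distortion at most $D$ has at least $\mathrm{vol}_p(E)/V_p(D)$ elements. There is a similar bound for average distortion.

**Corollary.** *Let $A$ be a random element of $S_p$ with density $f$ relative to $\mathrm{vol}_p$, and suppose $H(f)=-\mathbf E\log f(A)$ is finite. If $B$ is a random element of $S_p$ with $\mathbf E\,\delta(B,A)\le D$, then the mutual information satisfies*
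$$I(A;B)\ge H(f)-\frac p2\log\frac{2\pi eD}{p}.\tag{22}$$

To prove this, note that $g(A\mid B)=e^{-\alpha\delta(B,A)}/c_p(\alpha)$ is a probability density in $A$ for each $B$. Nonnegativity of relative entropy gives
$$I(A;B)\ge\mathbf E\log\frac{g(A\mid B)}{f(A)}\ge H(f)-\alpha D-\frac p2\log\frac\pi\alpha.$$
The choice $\alpha=p/(2D)$ yields (22).

For even $p$, equality holds when $g$ is the conditional density of $A$ given $B$. The constant in (22) is therefore best possible at every $D$.

When both terms are finite, $H(f)$ is the differential entropy of the coefficient vector plus $\frac12\mathbf E\log\det G(A)$. The right-hand side of (22) is then the expression that Linder and Zamir [6] obtain, under regularity assumptions, for the rate–distortion function as $D\to0$. The corollary shows that for the Itakura distance it is a lower bound with no error term.

### B. An exponential family

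For $x\in\operatorname{int}K$ and $\alpha>0$, equation (6) defines a probability distribution on $K^*$,
$$\frac{e^{-\langle x,y\rangle-\alpha\psi(y)-\alpha\phi(x)}}{\Gamma(\alpha)c_p(\alpha)}\,d\mu(y).\tag{23}$$
A random vector $Y$ with this distribution satisfies
$$\mathbf E\,e^{-\langle\xi,Y\rangle}=\exp\Big(-\alpha\oint\log(1+F_\xi/F_x)\Big),\qquad\xi\in K.$$
This is the Laplace functional of a gamma process [16]. Thus $Y$ has the law of the first $p+1$ cosine moments of $F_x^{-1}$ times a gamma random measure with uniform shape measure of total mass $\alpha$.

The log-likelihood of $x$ is $-\langle x,Y\rangle-\alpha\phi(x)$. Maximizing it subject to $x_0=1$ is the projection problem of [4, §V-A] with cost vector $Y/\alpha$. For testing a given filter $B$ with unknown gain, twice the log-likelihood ratio is $2\alpha\delta(B,A)$, where $A$ is the Yule–Walker model of $Y$. By (8) and (14), this statistic is independent of $\langle x,Y\rangle$ under the hypothesis. For even $p$ it has exactly the $\chi^2_p$ distribution, for every $\alpha>0$.

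At $x=\mathbf e$, formulas (17) and (20) say that the reflection coefficients of the gamma random measure are independent beta variables on $(-1,1)$. We do not claim this special fact as new. It is a high-temperature limit of the Jacobi model in [12], of the kind studied in [13], and together with the Laplace functional it also leads to (6).

## V. Multichannel Models

Let $m,p\ge1$, and put $n=mp$ and $q=n+m$. In this section $K$ is the cone of matrix polynomials $F_x(z)=\sum_{|k|\le p}X_kz^k$, with real $m\times m$ coefficients $X_{-k}=X_k^T$, that are positive semidefinite on the circle. The point $\mathbf e$ corresponds to $F_x=I$. The cone $K^*$ consists of the sequences $y=(Y_k)$, with $Y_{-k}=Y_k^T$, for which the block Toeplitz matrix $T=[Y_{i-k}]_{i,k=0}^p$ is positive semidefinite. The pairing is $\langle x,y\rangle=\sum_{|k|\le p}\operatorname{tr}(X_kY_k)$.

For $T\succ0$, let $\Sigma$ be the $m\times m$ Schur complement of the trailing $n\times n$ block. Define
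$$\phi(x)=-\oint\log\det F_x,\qquad\psi(y)=-\log\det\Sigma,$$
and $d(x,y)=\phi(x)+\psi(y)+\langle x,y\rangle-m$.

We use two standard facts from multichannel prediction [17]. First, each $x\in\operatorname{int}K$ has a factorization $F_x=B^HB$ on the circle, where $B(z)=\sum_{k=0}^pB_kz^k$ has real coefficients and
$$\det B(z)=\det B_0\prod_{i=1}^n(1-\lambda_iz),\qquad|\lambda_i|<1.$$
With $\mathbf B=[B_0\ \cdots\ B_p]$, we have $\phi(x)=-2\log|\det B_0|$ and $\langle x,y\rangle=\operatorname{tr}(\mathbf BT\mathbf B^T)\ge\operatorname{tr}(B_0\Sigma B_0^T)$. In particular $d\ge0$. Second, for each $y\in\operatorname{int}K^*$, the Yule–Walker equation gives an $x\in\operatorname{int}K$ with $\langle x,y\rangle=m$ and $\phi(x)=-\psi(y)$.

Call a nonzero Borel measure on $\operatorname{int}K^*$ *uniform* if, for each $D>0$, the mass of $\{y\mid d(x,y)\le D\}$ is finite and is the same for all $x\in\operatorname{int}K$.

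**Theorem 2.** *Let $p\ge1$. For $m=1$, the uniform measures are the positive multiples of $\mu$. For $m\ge2$ there is no uniform measure, and there is no $\alpha>0$ for which $e^{\alpha\phi}$ is the Laplace transform on $\operatorname{int}K$ of a positive measure on $K^*$.*

The replacement for (6) involves
$$\Delta(x)=\prod_{1\le i\le k\le n}(1-\lambda_i\lambda_k),\qquad d\nu(y)=(\det\Sigma)^{-(n+1)/2}(\det T)^{-m/2}\,dy,$$
where $dy$ is Lebesgue measure on the entries $T_{ik}$ with $i\le m$ and $i\le k\le q$. For $m=1$, $\Delta(x)$ is the classical expression for the determinant of the Jury matrix [4, (12)] of the spectral factor, scaled to have constant term one. We write $\Gamma_m(a)=\pi^{m(m-1)/4}\prod_{k=0}^{m-1}\Gamma(a-k/2)$.

**Theorem 3.** *For $x\in\operatorname{int}K$ and $2\alpha>q-1$,*
$$\int_{K^*}e^{-\langle x,y\rangle-\alpha\psi(y)}\,d\nu(y)=\pi^{mn/2}\,\Gamma_m\Big(\alpha-\frac n2\Big)\frac{e^{\alpha\phi(x)}}{\Delta(x)}.\tag{24}$$
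*The product $\Delta(x)\,\nu\{y\mid d(x,y)\le D\}$ is independent of $x\in\operatorname{int}K$. For real $\alpha$, the function $e^{\alpha\phi}/\Delta$ is the Laplace transform on $\operatorname{int}K$ of a positive measure on $K^*$ if and only if*
$$2\alpha\in\{n,n+1,\ldots,q-1\}\cup(q-1,\infty).\tag{25}$$

Setting $p=0$ in (24) and (25) gives the Wishart integral and Gindikin's set for the positive semidefinite cone [7], [8]. The Toeplitz constraints shift the admissible values of $2\alpha$ by $n$.

### A. Uniform measures

Suppose $\eta$ is uniform, and let $V(D)$ be the mass of a ball of radius $D$. We first show that $V$ grows at most exponentially.

On the ball with center $\mathbf e$, we have $\operatorname{tr}Y_0-\log\det\Sigma\le D+m$. Since $\log\det\Sigma\le\log\det Y_0\le\frac12\operatorname{tr}Y_0$, it follows that
$$\operatorname{tr}Y_0\le2(D+m),\qquad\det T\ge(\det\Sigma)^{p+1}\ge e^{-(p+1)(D+m)}.$$
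For $D\ge1$, the eigenvalues of $T$ therefore lie in $[e^{-cD},e^{cD}]$, where $c$ depends only on $m$ and $p$.

Choose a maximal subset of the ball that is $\frac12e^{-cD}$-separated in spectral norm. It has at most $e^{c'D}$ elements, for a constant $c'$. Each $T$ in the ball satisfies $T'/2\preceq T\preceq2T'$ for one of these elements $T'$. If $x'$ is the Yule–Walker solution for $T'$, monotonicity of the Schur complement gives
$$d(x',y)=\psi(y)-\psi(y')+\langle x',y\rangle-m\le m\log2+m\le2m.$$
Hence $V(D)\le e^{c'D}V(2m)$.

For $\alpha>c'$, the integral $\int e^{-\alpha d(x,y)}d\eta(y)$ is thus finite, positive, and independent of $x$. Replacing $x$ by $x/\alpha$ shows that the Laplace transform of $e^{-\alpha\psi}\eta$ is a positive multiple of $e^{\alpha\phi}$. For $m=1$, uniqueness of the Laplace transform and (6) imply that $\eta$ is a multiple of $\mu$. The converse is part of Theorem 1.

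Now let $m\ge2$, and suppose $e^{\alpha\phi}$ is the Laplace transform of a positive measure on $K^*$, for some $\alpha>0$. Take $F_x=fI$ with $f=|1-rz|^2$ and $0<r<1$. Multiply the measure by $e^{-\langle x,y\rangle}$ and normalize it. For small symmetric $H$,
$$\begin{aligned}\log\mathbf E\,e^{-\operatorname{tr}(HY_0)}&=-\alpha\oint\log\det(I+H/f)\\&=-\alpha\operatorname{tr}H\oint f^{-1}+\frac\alpha2\operatorname{tr}(H^2)\oint f^{-2}+O(\|H\|^3).\end{aligned}$$
This determines the first two moments of $Y_0$. The expected value of its leading $2\times2$ minor is
$$\alpha^2\Big(\oint f^{-1}\Big)^2-\frac\alpha2\oint f^{-2}=\frac{\alpha}{(1-r^2)^2}\Big(\alpha-\frac{1+r^2}{2(1-r^2)}\Big).$$
For $r$ near one this is negative, which contradicts $Y_0\succeq0$. Theorem 2 follows.

### B. Partial correlations

We begin the proof of Theorem 3 with the case $x=\mathbf e$. Regard $T\succ0$ as the Gram matrix of vectors $g_1,\ldots,g_q$. For $i<k$, project $g_i$ and $g_k$ on the orthogonal complement of $g_{i+1},\ldots,g_{k-1}$. Let $u_{ik}$ and $v_{ik}$ be the squared lengths of the two projections, and $\kappa_{ik}$ the cosine of their angle.

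The entry $T_{ik}$ equals $\kappa_{ik}\sqrt{u_{ik}v_{ik}}$ plus a second term. That term, like $u_{ik}$ and $v_{ik}$, depends only on entries of smaller lag with indices in $[i,k]$. The diagonal entries $T_{ii}>0$ and the partial correlations $\kappa_{ik}\in(-1,1)$ are therefore free coordinates with a triangular Jacobian [18]. By induction on the lag, $T$ is block Toeplitz exactly when these coordinates are invariant under a shift of the indices by $m$, as in the circular lattice of [19]. So the coordinates with $i\le m$ parametrize $\operatorname{int}K^*$, and
$$dy=\prod_{i\le m}\Big(dT_{ii}\prod_{k>i}\sqrt{u_{ik}v_{ik}}\;d\kappa_{ik}\Big).$$

Let $\tau_i=T_{ii}\prod_{k>i}(1-\kappa_{ik}^2)$ be the squared distance from $g_i$ to the span of the later vectors. Then $\det T=\tau_1\cdots\tau_q$ and $\det\Sigma=\tau_1\cdots\tau_m$. We also have
$$\prod_{k>i}u_{ik}=T_{ii}^{\,q-i}\prod_{k>i}(1-\kappa_{ik}^2)^{q-k},\qquad\prod_{k>i}v_{ik}=\frac{\det T}{\tau_1\cdots\tau_i}.$$
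The first formula follows from $u_{ik}=T_{ii}\prod_{i<l<k}(1-\kappa_{il}^2)$. In the second, both sides are the Gram determinant of $g_{i+1},\ldots,g_q$. On substitution in $\nu$, the powers of $\det T$ cancel and leave
$$e^{-\alpha\psi}d\nu=\prod_{i\le m}\Big(T_{ii}^{\alpha-1}dT_{ii}\prod_{k>i}(1-\kappa_{ik}^2)^{\alpha-1-(k-i)/2}d\kappa_{ik}\Big).\tag{26}$$

Multiply by $e^{-\operatorname{tr}Y_0}$ and integrate. For $2\alpha>q-1$, the gamma and beta integrals in row $i$ telescope to $\pi^{(q-i)/2}\Gamma(\alpha-(q-i)/2)$. Their product is $\pi^{mn/2}\Gamma_m(\alpha-n/2)$, which proves (24) at $x=\mathbf e$. We denote the resulting probability distribution by $\mathbf P_\alpha$.

### C. Gamma integral

For integer $N=2\alpha$ we use a random matrix model. It is a real block version of the construction in [12]; see [20] for the unitary block case. Let $U$ be Haar distributed on the orthogonal group $O(N)$. Independently, let $Z=[g_1\ \cdots\ g_m]\in\mathbf R^{N\times m}$ have density $\pi^{-mN/2}e^{-\|Z\|_F^2}$. Define $g_{i+m}=Ug_i$. The Gram matrix $T$ of $g_1,\ldots,g_q$ is block Toeplitz.

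For $N\ge q$ its distribution is $\mathbf P_{N/2}$. To see this, reveal the vectors in order. For $k\le m$, the vector $g_k$ has a uniform direction and an independent squared length with gamma distribution of shape $N/2$. For $k>m$, the earlier vectors specify $U$ on $g_1,\ldots,g_{k-m-1}$, and $U$ is conditionally uniform subject to these values. Hence the component of $g_k$ orthogonal to $g_{m+1},\ldots,g_{k-1}$ has a uniform direction in their orthogonal complement.

In both cases the new coefficients $\kappa_{ik}$ with $i\le m$, taken in decreasing order of $i$, are successive spherical coordinates of a uniform direction. They are independent of each other and of the past. Each $\kappa_{ik}$ is distributed as one coordinate of a uniform unit vector in dimension $N-(k-i-1)\ge2$. Its density is proportional to $(1-\kappa^2)^{N/2-1-(k-i)/2}$, in agreement with (26).

For any $N\ge1$, the model satisfies $\langle x,y\rangle=\|\sum_kU^kZB_k^T\|_F^2$. The linear map $Z\mapsto\sum_kU^kZB_k^T$ has determinant
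$$\det\Big(\sum_kB_k\otimes U^k\Big)=(\det B_0)^N\prod_{i=1}^n\det(I-\lambda_iU).$$
The last product is positive, since the $\lambda_i$ lie in the open unit disk and are closed under conjugation. A Gaussian integration gives
$$\pi^{-mN/2}\,\mathbf E_U\int e^{-\langle x,y\rangle}dZ=e^{N\phi(x)/2}\;\mathbf E_U\prod_{i=1}^n\det(I-\lambda_iU)^{-1}.\tag{27}$$
We now use the classical identity
$$\mathbf E_U\prod_{i=1}^n\det(I-\lambda_iU)^{-1}=\prod_{i\le k}(1-\lambda_i\lambda_k)^{-1},\qquad N\ge n,\quad|\lambda_i|<1.\tag{28}$$
Its left-hand side is the Molien series of the $O(N)$-invariant polynomials in $n$ vectors. For $N\ge n$, these invariants are freely generated by the inner products [21, chapter II], which gives the right-hand side.

Equations (27) and (28) show that $e^{N\phi/2}/\Delta$ is the Laplace transform of a positive measure on $K^*$ for every integer $N\ge n$. For $N\ge q$ this measure is $e^{\operatorname{tr}Y_0}\mathbf P_{N/2}$, because $\operatorname{tr}Y_0=\|Z\|_F^2$. So (24) holds for $2\alpha=q,q+1,\ldots$.

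To pass to real $\alpha$, note from (26) that $e^{-\alpha\psi}\nu$ is homogeneous of degree $m\alpha$. The left-hand side of (24) therefore equals $\Gamma(m\alpha+1)\int_{\langle x,y\rangle\le1}e^{-\alpha\psi}d\nu$. In view of the case $x=\mathbf e$, (24) is equivalent to the statement that
$$\Delta(x)\int_{\langle x,y\rangle\le1}\zeta^{2\alpha}\,d\nu,\qquad\zeta=e^{-(\phi(x)+\psi(y))/2},\tag{29}$$
is independent of $x$.

The function $\zeta$ is positive and bounded on the region of integration. Consider the image under $\zeta$ of the finite measure $\Delta(x)\zeta^q\nu$ on that region. By the integer case, its moments of order $0,1,2,\ldots$ are independent of $x$. A measure with bounded support is determined by its moments, so the image itself is independent of $x$. Integrating $\zeta^{2\alpha-q}$ proves (24) for all $2\alpha>q-1$.

Applying (24) at $\alpha x$ shows that $\Delta(x)\int e^{-\alpha d(x,y)}d\nu(y)$ is finite and independent of $x$ for these $\alpha$. The statement about balls follows from uniqueness of the Laplace–Stieltjes transform.

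### D. Admissible exponents

Section V-C shows that (25) is sufficient. For necessity we compute expected principal minors, following the idea of Shanbhag's proof for the Wishart distribution [22].

Suppose $e^{\alpha\phi}/\Delta$ is the Laplace transform of a positive measure on $K^*$. Multiplying this measure by $e^{-\operatorname{tr}Y_0}$ gives a probability distribution. Up to sign, its moments are the derivatives of $e^{\alpha\phi}/\Delta$ at $\mathbf e$. Since $\phi(\mathbf e)=0$, these derivatives are polynomials in $\alpha$, and they can be computed from $\mathbf P_\alpha$ for large $\alpha$.

For $r\le q$, the leading principal minor of order $r$ is
$$L_r=\prod_{i\le r}T_{ii}\prod_{i<k\le r}(1-\kappa_{ik}^2).$$
Let $(a)_t=a(a+1)\cdots(a+t-1)$. Under $\mathbf P_\alpha$ the free coordinates are independent, with
$$\mathbf E\,T_{ii}^t=(\alpha)_t,\qquad\mathbf E(1-\kappa_{i,i+l}^2)^t=\frac{(\alpha-l/2)_t}{(\alpha-(l-1)/2)_t}.$$
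The $r-l$ factors of lag $l$ in $L_r$ repeat with period $m$. If we write $W_k(a)=\prod_{c=0}^{k-1}(a+\lfloor c/m\rfloor)$, then
$$\mathbf EL_r=W_r(\alpha)\prod_{l=1}^{r-1}\frac{W_{r-l}(\alpha-l/2)}{W_{r-l}(\alpha-(l-1)/2)}=\prod_{c=0}^{r-1}\Big(\alpha-\frac{r-1-c}{2}+\Big\lfloor\frac cm\Big\rfloor\Big).\tag{30}$$
The last expression is a polynomial in $\alpha$, so it applies to the assumed distribution as well. There are three ways in which (25) can fail.

- If $\alpha<0$, then $\mathbf EL_1=\alpha<0$.
- If $0<2\alpha<q-1$ and $2\alpha$ is not an integer, take $r=\lceil2\alpha\rceil+1$. The factor with $c=0$ in (30) is negative and all others are positive, so $\mathbf EL_r<0$.
- If $2\alpha=N\in\{0,\ldots,n-1\}$, then $\mathbf EL_{N+1}=0$. Since $T\succeq0$, this minor and all larger leading minors vanish almost surely. But for $r=N+m+1\le q$, the factors in (30) are $(c-m)/2+\lfloor c/m\rfloor$, and none of them is zero.

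Each case contradicts $T\succeq0$. This completes the proof of Theorem 3.

## VI. Conclusion

For real single-channel autoregressive models, the volume of an Itakura ball around a minimum-phase filter depends only on its radius, and it is Euclidean when the order is even. As a result, the high-resolution rate–distortion formula is a lower bound at all distortion levels for sources of finite entropy. With two or more channels and positive order, no measure has the same uniformity. The block Toeplitz cone still has a closed-form gamma integral, with a generalized Jury determinant as the correction factor, and its admissible exponents are a translate of Gindikin's set.

## References

[1] F. Itakura, "Minimum prediction residual principle applied to speech recognition," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 23, pp. 67–72, 1975.

[2] R. M. Gray, A. Buzo, A. H. Gray, and Y. Matsuyama, "Distortion measures for speech processing," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 28, pp. 367–376, 1980.

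[3] A. Buzo, A. H. Gray, R. M. Gray, and J. D. Markel, "Speech coding based upon vector quantization," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 28, pp. 562–574, 1980.

[4] H.-H. Chao and L. Vandenberghe, "Entropic proximal operators for nonnegative trigonometric polynomials," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[5] W. R. Gardner and B. D. Rao, "Theoretical analysis of the high-rate vector quantization of LPC parameters," *IEEE Trans. Speech Audio Process.*, vol. 3, pp. 367–381, 1995.

[6] T. Linder and R. Zamir, "High-resolution source coding for non-difference distortion measures: The rate-distortion function," *IEEE Trans. Inf. Theory*, vol. 45, pp. 533–547, 1999.

[7] S. G. Gindikin, "Invariant generalized functions in homogeneous domains," *Funct. Anal. Appl.*, vol. 9, pp. 50–52, 1975.

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*. Oxford University Press, 1994.

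[9] G. Letac and H. Massam, "Wishart distributions for decomposable graphs," *Ann. Statist.*, vol. 35, pp. 1278–1323, 2007.

[10] A. D. Scott and A. D. Sokal, "Complete monotonicity for inverse powers of some combinatorially defined polynomials," *Acta Math.*, vol. 213, pp. 323–392, 2014.

[11] K. Kozhasov, M. Michałek, and B. Sturmfels, "Positivity certificates via integral representations," arXiv:1908.04191, 2019.

[12] R. Killip and I. Nenciu, "Matrix models for circular ensembles," *Int. Math. Res. Not.*, no. 50, pp. 2665–2701, 2004.

[13] F. Nakano, H. D. Trinh, and K. D. Trinh, "The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes," preprint, 2025.

[14] P. Dewilde and H. Dym, "Schur recursions, error formulas, and convergence of rational estimators for stationary stochastic sequences," *IEEE Trans. Inf. Theory*, vol. 27, pp. 446–461, 1981.

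[15] O. Barndorff-Nielsen and G. Schou, "On the parametrization of autoregressive models by partial autocorrelations," *J. Multivariate Anal.*, vol. 3, pp. 408–419, 1973.

[16] N. Tsilevich, A. Vershik, and M. Yor, "An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process," *J. Funct. Anal.*, vol. 185, pp. 274–296, 2001.

[17] P. Whittle, "On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix," *Biometrika*, vol. 50, pp. 129–134, 1963.

[18] H. Joe, "Generating random correlation matrices based on partial correlations," *J. Multivariate Anal.*, vol. 97, pp. 2177–2189, 2006.

[19] H. Sakai, "Circular lattice filtering using Pagano's method," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, pp. 279–287, 1982.

[20] F. Gamboa and A. Rouault, "Operator-valued spectral measures and large deviations," *J. Statist. Plann. Inference*, vol. 154, pp. 72–86, 2014.

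[21] H. Weyl, *The Classical Groups: Their Invariants and Representations*. Princeton University Press, 1939.

[22] D. N. Shanbhag, "The Davidson–Kendall problem and related results on the structure of the Wishart distribution," *Austral. J. Statist.*, vol. 30A, pp. 272–280, 1988.
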